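# Which linear minimum-time problems have closed-form contact and boosting-time functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzikov and Mayer divide minimum-time problems for linear systems into three types, according to whether the contact function of the reachable set and the boosting-time function are available analytically. We determine the type of a time-invariant plant $\dot{\mathbf s}=\mathbf A\mathbf s+\mathbf u$ with the target at the origin, for two classes of control sets. A closed form means a piecewise formula built from arithmetic operations, exponentials and logarithms. For a controllable plant whose control set is the image of a ball of dimension at least two under an injective matrix $\mathbf B$, each closed form is equivalent to a resonance identity for $\mathbf A$ and $\mathbf B\mathbf B^\top$. The contact function admits the resonances $\nu:(\nu+1)$, $\nu=0,1,\dots$, and the isotropic rocket is the case $\nu=0$. Both functions have closed forms only for conformal plants and at the resonance $2:3$. For a polytope in general position with the origin in its relative interior, the type is decided by five-term arithmetic progressions containing the eigenvalues.

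## 1 Introduction

The classical methods for the minimum-time problem for linear systems rest on two functions (Neustadt, 1960; Eaton, 1962; Barr and Gilbert, 1969). The *contact function* returns the point of the reachable set with a given outward normal. The *boosting-time function* returns the first moment at which a tangent hyperplane, carried by the adjoint system, meets the target.

Buzikov and Mayer (2024a) distinguish problems in which both functions need numerical integration (Type A), only the second does (Type B), or neither does (Type C). In their experiments the best algorithm depends on the type. Their semi-analytical algorithm is designed for Type B, and their example is the isotropic rocket of Isaacs (1965). This raises the question of which plants have which type.

Closed forms are known for particular plants, including the isotropic rocket (Buzikov and Mayer, 2024b). Haddad and Halder (2021) describe the reachable sets of integrator chains through switching times. This is a different parameterization from the one by support vectors that the algorithms need. On the negative side, Orieux et al. (2018) proved non-integrability of the nonlinear minimum-time Kepler problem. We know of no earlier classification of linear plants in this respect.

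For an ellipsoidal control set, the question concerns the integral of the square root of an exponential polynomial. Abel (1826) related elementary hyperelliptic integrals to Pell's equation, and we use this idea. Chebyshev (1853) settled binomial integrals, which cover diagonal plants in the plane with a disc of controls. Masser and Zannier (2020) study the exceptional elementary members of a family of algebraic integrals, and Shapiro and Tahar (2026) discuss the related rectification of plane curves. Our task is to find all plants whose *generic* integral is elementary. The difficulty is that the dimension and the spectrum are arbitrary, while the coefficients of the radicand are not independent parameters.

For a polytope, the question concerns zeros of exponential polynomials. The algebraic part of the answer is the univariate case of the solvability theorem of Esterov (2019). Our treatment of inverse functions follows the tradition of Ritt (1925) and Rosenlicht (1969).

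The main contribution is the classification for ellipsoids (Theorems 1 and 2). Theorem 3 adds polytopes. As one consequence, a controllable time-invariant plant with $m\ge2$ inputs bounded by an ellipsoid has no closed-form contact function if its state dimension exceeds $2m$.

Section 2 defines closed forms, and Section 3 states the problem and the assumptions. Section 4 contains the algebraic analysis. Sections 5 and 6 treat ellipsoids and polytopes. Section 7 gives examples, and Section 8 concludes.

## 2 Preliminaries

A holomorphic germ is *explicit* if it is obtained from the coordinates and complex constants by finitely many arithmetic operations, exponentials and branches of the logarithm, with holomorphic intermediate results. It is *elementary* if solving polynomial equations is also allowed. We move the base point slightly whenever convenient. Thus radicals, trigonometric functions and roots of quartics are explicit.

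A function on an open subset of $\mathbb R^N$ is *explicit* if it has an explicit germ at each point of a dense subset. Different regions may use different formulas. Derivatives of explicit functions are explicit.

We use three known results.

- **P1** (Liouville's theorem; Risch, 1969). Let $(K,D)$ be a differential field of characteristic zero with an algebraically closed field of constants $\mathsf k$. If $y\in K$ has a primitive in an elementary extension, possibly with new constants, then $y=Dv+\sum c_iDu_i/u_i$ with $v,u_i\in K$ and $c_i\in\mathsf k$.
- **P2** (Ax, 1971). If germs $g_1,\dots,g_N$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.
- **P3** (see Khovanskii, 2004). An explicit algebraic function of one variable has a solvable monodromy group.

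In a sum $\sum c_iDu_i/u_i$, the $c_i$ can always be made $\mathbb Q$-linearly independent by replacing the $u_i$ with products of their integer powers.

## 3 Problem formulation

### 3.1 General problem

Consider the plant
$$\dot{\mathbf s}=\mathbf A\mathbf s+\mathbf u,\qquad \mathbf s(0)=\mathbf s_0\in\mathbb R^n,\qquad \mathbf u(t)\in\mathcal U,$$
with a constant real matrix $\mathbf A$. Support vectors $\mathbf p$ are rows. Put $h_{\mathcal U}(\mathbf p)=\max_{\mathbf u\in\mathcal U}\mathbf p\mathbf u$, and let $\mathbf u_E(\mathbf p)$ be a maximizer. The contact function of the reachable set is
$$\mathbf s_{\mathcal R(t)}(\mathbf p)=e^{t\mathbf A}\mathbf s_0+\int_0^te^{\tau\mathbf A}\mathbf u_E(\mathbf pe^{\tau\mathbf A})\,d\tau. \tag{1}$$
The integral is the gradient in $\mathbf p$ of
$$h(t,\mathbf p)=\int_0^th_{\mathcal U}(\mathbf pe^{\tau\mathbf A})\,d\tau,$$
and its product with $\mathbf p$ equals $h$. Hence (1) is explicit in $(t,\mathbf p)$ exactly when $h$ is.

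For the target $\{\mathbf 0\}$, the boosting-time function $F=F(0,\mathbf p)$ is determined by
$$\int_0^Fh_{\mathcal U}(\mathbf pe^{-\tau\mathbf A})\,d\tau=c,\qquad c=-\mathbf p\mathbf s_0. \tag{2}$$
We regard $F$ as a function of $(\mathbf p,\mathbf s_0)$ on the open set where $0<F<\infty$.

We say that a plant is of **Type A** if (1) is not explicit, of **Type B** if (1) is explicit and $F$ is not, and of **Type C** if both are explicit.

### 3.2 Assumptions

We impose one of two restrictions.

- **RU1** (ellipsoid). $\mathcal U=\{\mathbf B\mathbf w:\|\mathbf w\|\le1\}$, where $\mathbf B\in\mathbb R^{n\times m}$ has rank $m\ge2$ and $(\mathbf A,\mathbf B)$ is controllable.
- **RU2** (polytope). $\mathcal U$ is a polytope of positive dimension with $\mathbf 0$ in its relative interior, and $(\mathbf A,\mathbf e)$ is controllable for every edge direction $\mathbf e$.

RU2 includes controllable plants with one input $|w|\le1$. Under either restriction, the maximizer in (1) is unique for almost all $\tau$ when $\mathbf p\ne\mathbf 0$.

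## 4 Algebraic view

In this section RU1 holds. Put $L\mathbf X=\mathbf A\mathbf X+\mathbf X\mathbf A^\top$ and
$$\mathbf W(\tau)=e^{\tau\mathbf A}\mathbf B\mathbf B^\top e^{\tau\mathbf A^\top}=e^{\tau L}(\mathbf B\mathbf B^\top),\qquad Q=\mathbf p\mathbf W\mathbf p^\top,\qquad y=\sqrt Q.$$
Then $h=\int_0^ty\,d\tau$. The plant is *conformal* if $\mathbf W=e^{\lambda\tau}\mathbf B\mathbf B^\top$ for some $\lambda$. **Throughout this section the plant is not conformal.**

Let $\mathsf k_0\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $\mathbf A$ and $\mathbf B$. A real vector $\mathbf p$ is *generic* if its coordinates are algebraically independent over $\mathsf k_0$. Almost every $\mathbf p$ is generic, and we fix one. Then $Q$ contains the same monomials $\tau^je^{\lambda\tau}$ as $\mathbf W$.

### 4.1 An identity for elementary primitives

Let $\Gamma\subset\mathsf k_0$ be a finitely generated additive group containing the exponents of $\mathbf W$. Let $\mathsf k\subset\mathbb C$ be an algebraically closed field containing $\mathsf k_0$ and the coefficients of $Q$. Put
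$$\mathcal E=\mathsf k[\tau,\ e^{\gamma\tau}:\gamma\in\Gamma],\qquad D=d/d\tau.$$
This is a Laurent polynomial ring over $\mathsf k[\tau]$, so it has unique factorization. A prime $\pi$ never divides $D\pi$. Indeed, comparing degrees would make $D\pi/\pi$ constant, and $\pi$ would be a unit.

**Lemma 1.** *$Q$ is a squarefree non-unit of $\mathcal E$.*

*Proof.* It is a non-unit because the plant is not conformal. Enlarge $\Gamma$ to contain the eigenvalues of $\mathbf A$, and view $Q$ as a quadratic form in the indeterminates $\mathbf p$ over $\mathsf k_0[\tau,e^{\Gamma\tau}]$. A repeated factor of degree one in $\mathbf p$ would give $\operatorname{rank}\mathbf W=1$. A factor of degree zero divides all entries of $\mathbf W$, hence all entries of $\mathbf B\mathbf B^\top=e^{-\tau\mathbf A}\mathbf We^{-\tau\mathbf A^\top}$, so it is a unit. Squarefreeness persists under localization and extension of constants in characteristic zero. ∎

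Thus $K=\operatorname{Frac}(\mathcal E)(y)$ is a quadratic extension with constants $\mathsf k$, and $\mathcal E[y]$ is integrally closed. Consider the group of solutions of Pell's equation,
$$\mathcal N=\{a+by:\ a,b\in\mathcal E,\ a^2-b^2Q=1\}.$$
A *degree function* on $\mathcal E$ is the negative of a real valuation that is trivial on $\mathbb Q$. So $\deg(ab)=\deg a+\deg b$ and $\deg(a+b)\le\max(\deg a,\deg b)$.

**Lemma 2.** *Let $u\in\mathcal N$, and let $\delta$ be a derivation of $\mathcal E$. Then $g=y\,\delta u/u$ belongs to $\mathcal E$. If a degree function satisfies $\deg\delta a\le\deg a-\epsilon$ for all $a\in\mathcal E$, then $\deg g\le\frac12\deg Q-\epsilon$.*

*Proof.* Write $u=a+by$. Since $u^{-1}=a-by$, we have $g=(a\,\delta b-b\,\delta a)Q+\frac12ab\,\delta Q$. The equality $\delta u=gu/y$ gives $\delta a=gb$. If $b=0$, then $g=0$. Otherwise, $\delta a=\delta(a-1)=\delta(a+1)$ yields
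$$2\deg(gb)\le\deg(a^2-1)-2\epsilon=2\deg b+\deg Q-2\epsilon.\qquad∎$$

Let $\mathcal F$ be the $\mathbb Q$-span of the elements $yDu/u$, $u\in\mathcal N$. Every element of $\mathcal F$ is a rational multiple of one of them.

**Lemma 3.** *If $y$ has an elementary primitive, then there are $R\in\mathcal E$ and $f$ in the $\mathsf k$-span of $\mathcal F$ such that*
$$Q-Q\,DR-\tfrac12R\,DQ=f. \tag{3}$$

*Proof.* Apply P1, subtract the conjugate equality under $y\mapsto-y$, and divide by two. We obtain $y=Dv+\sum c_iDu_i/u_i$ with $\bar v=-v$ and $u_i\bar u_i=1$. We take the $c_i$ to be $\mathbb Q$-independent.

Consider a valuation of $K$ over a prime $\pi$ of $\mathcal E$. A uniformizer is $\theta=\pi$ if $\pi\nmid Q$, and $\theta=y$ if $\pi\mid Q$. In both cases the derivation $(D\theta)^{-1}D$ preserves the valuation ring, and $y/D\theta$ lies in that ring.

Divide the equality by $D\theta$. A pole of $v$ would produce a pole of order at least two, which the logarithmic terms cannot cancel. The coefficient of $1/\theta$ then gives $\sum c_i\operatorname{ord}u_i=0$, so each $\operatorname{ord}u_i$ vanishes. Hence $v=Ry$ with $R\in\mathcal E$, and $u_i\in\mathcal N$. Multiplying by $y$ gives (3). ∎

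### 4.2 Reduction to one exponential

**Lemma 4.** *If $y$ has an elementary primitive, then $\mathbf W$ is either a polynomial of degree two in $\tau$, or a polynomial in $e^{\omega\tau}$ with constant coefficients for some real $\omega\ne0$.*

*Proof.* Let $\Gamma$ be generated by the exponents of $\mathbf W$.

*The case $\Gamma=0$.* The semisimple part of $L$ annihilates $\mathbf B\mathbf B^\top$, so replacing $\mathbf A$ by its nilpotent part $\mathbf N$ does not change $\mathbf W$. Thus $Q=\|\boldsymbol\eta\|^2$, where $\boldsymbol\eta=\mathbf pe^{\tau\mathbf N}\mathbf B$ has degree $e\ge1$ and leading coefficient $\boldsymbol\eta_e$.

Lemma 2 with $\epsilon=1$ gives $\deg f\le e-1$. The leading terms of (3) force $R=(\tau+\theta)/(e+1)$ for a constant $\theta$. Expanding (3) in powers of $\tau+\theta$ shows that $Q-Q_{2e}(\tau+\theta)^{2e}$ has degree less than $e$.

The coefficient $Q_e$ is therefore a fixed rational function of $Q_{2e}$ and $Q_{2e-1}$. By genericity, this is an identity in $\mathbf p$. Replacing $\mathbf p$ by $\mathbf p+\mathbf p\mathbf N^e$ adds the constant $e!\,\boldsymbol\eta_e$ to $\boldsymbol\eta$. This changes $Q_e$ and no higher coefficient. Hence $e\ge2e-1$, that is, $e=1$.

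*The case $\Gamma\ne0$.* Write $Q=\sum Q_\gamma(\tau)e^{\gamma\tau}$, and similarly for $R$. An injective additive map $\ell:\Gamma\to\mathbb R$ orders the exponents and defines a degree function. Suppose that the top exponent $\lambda$ of $Q$ has $\ell(\lambda)>0$. By Lemma 2, the top term of $Q$ must cancel in (3).

Let $\kappa$ be the top exponent of $R$. Cancellation requires $\ell(\kappa)\ge0$. The coefficient of $e^{(\lambda+\kappa)\tau}$ in $QDR+\frac12RDQ$ is then
$$Q_\lambda R_\kappa'+\tfrac12R_\kappa Q_\lambda'+(\kappa+\lambda/2)Q_\lambda R_\kappa\ne0.$$
So $\kappa=0$, and this coefficient equals $Q_\lambda$. Comparing degrees in $\tau$ gives
$$R_0=2/\lambda,\qquad Q_\lambda'=0. \tag{4}$$

Every nonzero vertex of the convex hull of $0$ and the exponents, taken in $\Gamma\otimes\mathbb R$, is such a $\lambda$ for a suitable $\ell$. Since $R_0$ does not depend on $\ell$, the hull is a segment $[0,\lambda]$. Thus $\Gamma=\mathbb Z\omega$ and $\lambda=d\omega$ with $d>0$. The exponents are symmetric under complex conjugation, so $\omega$ is real. With $z=e^{\omega\tau}$, we have $Q\in\mathsf k[\tau,z]$ and $R\in\mathsf k[\tau,z^{-1}]$.

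Suppose that $N=\deg_\tau Q\ge1$. Put $j=\deg_\tau R$, and let $\hat Q,\hat R$ be the leading coefficients in $\tau$. Lemma 2 gives $\deg_\tau f<N$.

If $j=0$, then $\hat Q=\hat QDR+\frac12RD\hat Q$. Comparing the top powers of $z$ gives $\deg_z\hat Q=d$, contrary to (4).

If $j\ge1$, then $D(\hat R^2\hat Q)=0$. So $\hat R$ and $\hat Q$ are constant multiples of $z^{-i}$ and $z^{2i}$, with $i>0$ by (4). Equation (3) gives
$$D(R^2Q)=2R(Q-f).$$
The monomial $\tau^{2j+N-1}z^0$ has coefficient $(2j+N)\hat R^2\hat Q\ne0$ on the left and does not occur on the right. Hence $N=0$. ∎

### 4.3 Resonances

**Lemma 5.** *If $y$ has an elementary primitive and the second alternative of Lemma 4 holds, then*
$$\mathbf W=e^{2\nu\mu\tau}\left(\mathbf W_0+\mathbf W_1e^{\mu\tau}+\mathbf W_2e^{2\mu\tau}\right)$$
*with $\mathbf W_0,\mathbf W_2\ne\mathbf 0$, a real $\mu\ne0$ and an integer $\nu\ge0$.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the distinct real parts of the eigenvalues of $\mathbf A$, and let $\boldsymbol\Pi_i$ be the corresponding spectral projections. The matrix $\mathbf B\mathbf B^\top$ is a sum of eigenvectors of $L$ with real eigenvalues. Therefore, replacing $\mathbf A$ by $\sum\lambda_i\boldsymbol\Pi_i$ does not change $\mathbf W$. By controllability, $\mathbf p\boldsymbol\Pi_i\mathbf B=x_i\mathbf v_i$ with $x_i>0$ and $\|\mathbf v_i\|=1$.

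Let $\mathsf k_1$ be the algebraic closure of $\mathsf k_0(\mathbf v_1,\dots,\mathbf v_r)$. The derivation over $\mathsf k_0$ defined by $\mathbf p\mapsto\mathbf p\boldsymbol\Pi_i$ annihilates $\mathsf k_1$ and all $x_j$ with $j\ne i$, and it sends $x_i$ to $x_i$. So the $x_i$ are algebraically independent over $\mathsf k_1$. In particular, each $2\lambda_i$ is an exponent of $Q$.

Rescale $\mathbf p$ so that $x_r=1$. Rescale time, reversing it if necessary, so that the $\lambda_i$ are integers with $0\le\lambda_1<\dots<\lambda_r$, the indices having been chosen in this order. Here $r\ge2$. Take $\Gamma=\mathbb Z$, and let $\mathsf k$ be the algebraic closure of $\mathsf k_1(x)$, where $x=(x_1,\dots,x_{r-1})$. With $z=e^\tau$,
$$Q=z^{2\lambda_r}q,\qquad q=\Big\|\mathbf v_r+\sum_{i<r}X_i\mathbf v_i\Big\|^2,\qquad X_i=x_iz^{\lambda_i-\lambda_r}.$$
Equation (3) becomes
$$z^{-2\lambda_r}f=q-qDR-R\left(\tfrac12Dq+\lambda_rq\right). \tag{5}$$
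Put $\alpha=\lambda_r-\lambda_1$. We write $[g]_j$ for the coefficient of $z^j$ in $g$.

*Step 1: the form of $R$.* By Lemma 2, the powers of $z$ in $f$ lie in $[\lambda_1,\lambda_r]$. As in (4), $R$ has top term $1/\lambda_r$. If $\kappa$ is its lowest exponent, then
$$[QDR+\tfrac12RDQ]_{2\lambda_1+\kappa}=(\kappa+\lambda_1)x_1^2[R]_\kappa. \tag{6}$$
Hence $\kappa\ge-\lambda_1$ and $[f]_{\lambda_1}=x_1\rho_0$, where $\rho_0=x_1$ if $\lambda_1=0$, and $\rho_0=0$ otherwise.

For $0\le j\le\lambda_1$, the left side of (5) has no term $z^{-j}$. On the right, $[R]_{-j}$ enters this term with the nonzero factor $j-\lambda_r$. This determines $R$ recursively. It follows that $R$ and $z^{-2\lambda_r}f$ are polynomials in the $X_i$ over $\mathsf k_1$.

*Step 2: the form of $\mathcal F$.* Assign to $g\in\mathcal F$ the coordinates $([g]_{\lambda_1}/x_1,\ [g]_{\lambda_r})$. For $g=yDu/u$, these are the leading exponents of $u$ at one place over $z=0$ and one place over $z=\infty$. If both vanish, then $u$ has no zeros or poles, because $u$ is a unit and $u\bar u=1$. So the coordinates embed $\mathcal F$ in $\mathbb Q^2$.

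Automorphisms of $\mathsf k$ over $\mathsf k_1(x)$ preserve $\mathcal F$ and these coordinates. Thus every $g\in\mathcal F$ has coefficients in $\mathsf k_1(x)$.

Now apply Lemma 2 to valuations of the *parameters*. Any valuation of $\mathsf k_1(x)$ trivial on $\mathsf k_1$ extends to $\mathsf k$, and then to $\mathcal E$ with any prescribed weight of $z$. The derivation $D$ does not raise the resulting degree.

The valuations at irreducible polynomials show that $g$ is polynomial in $x$. The monomial valuations show that its Newton polytope in $(x,z)$ lies in one half of that of $Q$. This half is the simplex whose vertices correspond to the monomials $x_iz^{\lambda_i}$, and it has no other lattice points. Therefore
$$g=\sum_{i=1}^ra_ix_iz^{\lambda_i},\qquad a_i\in\mathsf k_1.$$
Choosing a basis of $\mathcal F$ in echelon form, we obtain
$$f=\rho_0g_0+\rho g,\qquad \rho\in\mathsf k_1[x],\quad g_0,g\in\mathcal F, \tag{7}$$
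where either $g=0$, or $g$ has $a_1=0$ and $a_r=1$.

*Step 3: intermediate exponents.* Suppose that $1<i<r$. Put $\beta=\lambda_r-\lambda_i$, $Y=X_i$ and $b=(\mathbf v_i,\mathbf v_r)$. In the polynomial identities (5) and (7), set $x_j=0$ for all $j\notin\{i,r\}$. Then $\rho_0=0$ and $q=1+2bY+Y^2$. Also, $R$ becomes a polynomial in $Y$ of some degree $e$ with $e\beta\le\lambda_1$.

The right side of (5) has degree exactly $e+2$ in $Y$. Its top coefficient is $1-\lambda_i/\lambda_r$ if $e=0$, and a nonzero multiple of $\lambda_i-e\beta>0$ otherwise. In particular, $g\ne0$.

The left side is $\rho z^{-\lambda_r}(1+a_iY)$. It must therefore be a nonzero constant times $Y^N(1+a_iY)$, where $N=\lambda_r/\beta$. But
$$e+2\le\lambda_1/\beta+2<\lambda_i/\beta+2=N+1.$$
Thus $a_i=0$ and $e+2=N$. The inequality $(N-2)\beta\le\lambda_1$ gives $\alpha\le2\beta$. Moreover, $b^2\ne1$, since otherwise $1+bY$ would divide the right side of (5), and hence $Y^N$.

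This holds for each intermediate $i$. So if $r\ge3$, then $g=z^{\lambda_r}\in\mathcal F$.

*Step 4: the midpoint.* Keep $i$ as in Step 3 and restore all parameters. Write $z^{\lambda_r}=M\,yDu/u$ with $M\in\mathbb Q$ and $u\in\mathcal N$. The derivation $\delta=x_i\,\partial/\partial x_i$, extended to $K$ with $\delta z=0$, commutes with $D$. By Lemma 2, $S=Mz^{-\lambda_r}y\,\delta u/u$ is a polynomial in $w=1/z$ of degree at most $\alpha$. The equality $\delta(Du/u)=D(\delta u/u)$ reads
$$\delta q=T(S),\qquad T(S):=S\,Dq-2q\,DS. \tag{8}$$

Hence $T(1),\dots,T(w^\alpha),\delta q$ are linearly dependent over $\mathsf k$. Their coefficients are polynomial in $x$, so they remain dependent after we set $x_j=0$ for $j\notin\{1,i,r\}$.

After this substitution, $T$ is injective. Indeed, $T(S)=0$ with $S\ne0$ makes $q$ a square. Its square root with constant term 1 has coefficients polynomial in $x$, so $q$ would remain a square at $x_1=0$, contrary to $b^2\ne1$. Thus (8) has a solution of degree at most $\alpha$ for
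$$q=1+2bY+2aX+Y^2+2dXY+X^2,$$
where $X=x_1w^\alpha$, $Y=x_iw^\beta$, $a=(\mathbf v_1,\mathbf v_r)$ and $d=(\mathbf v_1,\mathbf v_i)$.

All exponents of $S$ lie in the semigroup $\mathbb Z_{\ge0}\alpha+\mathbb Z_{\ge0}\beta$, because the least exponent outside it would survive in $T(S)$. Since $\beta<\alpha\le2\beta$, we have $S=S_0+S_1Y+S_2X$ with $S_j\in\mathsf k$. Expanding $\frac12(T(S)-\delta q)$ gives the following terms.

| Monomial | Coefficient |
|---|---|
| $Y$ | $\beta(S_1-bS_0)-b$ |
| $X$ | $\alpha(S_2-aS_0)$ |
| $Y^2$ | $\beta(bS_1-S_0)-1$ |
| $XY$ | $-d(\alpha+\beta)S_0+a(2\beta-\alpha)S_1+b(2\alpha-\beta)S_2-d$ |
| $X^2$ | $\alpha(aS_2-S_0)$ |
| $XY^2$ | $(\alpha-\beta)(S_2-dS_1)$ |
| $X^2Y$ | $(\alpha-\beta)(dS_2-S_1)$ |

These seven coefficients cannot all vanish. If they did and $S_2=0$, then $S_0=S_1=0$, contrary to the third row. If they did and $S_2\ne0$, then $a^2=d^2=1$. The three unit vectors would be parallel, contrary to $b^2\ne1$.

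For $\alpha<2\beta$, the seven monomials have distinct degrees in $w$. Hence $\alpha=2\beta$. The monomials $Y$, $XY$, $X^2Y$ are still alone in their degrees, so
$$S_1=dS_2,\qquad \beta(dS_2-bS_0)=b,\qquad 3\beta(bS_2-dS_0)=d.$$
For $d=\pm b\ne0$, the last two equations are inconsistent. For $d^2\ne b^2$, the system gives $S_0,S_1,S_2\in\mathsf k_1$. Since $X/Y^2=x_1/x_i^2$ is transcendental over $\mathsf k_1$, all seven coefficients would then vanish. Therefore $b=d=0$.

So there is at most one intermediate $\lambda_i$. It is the midpoint of $\lambda_1$ and $\lambda_r$, and $\mathbf v_i$ is orthogonal to $\mathbf v_1$ and $\mathbf v_r$. In all cases, $q$ is a quadratic polynomial in $z^{-\alpha}$.

*Step 5: divisibility.* It remains to show that $\alpha\mid\lambda_1$, and we may assume $\lambda_1>0$. By the recursion of Step 1, $R$ and $z^{-2\lambda_r}f$ are polynomials in $z^{-\alpha}$.

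If $f\ne0$, then $[f]_{\lambda_r}\ne0$ by (7), so $\alpha\mid\lambda_r$. If $f=0$, then $R$ is not the constant $1/\lambda_r$, since $DQ\ne2\lambda_rQ$. Its lowest exponent is therefore negative, and (6) forces it to be $-\lambda_1$. Either way, $\alpha\mid\lambda_1$. Take $\nu=\lambda_1/\alpha$ and, in the rescaled time, $\mu=\alpha$. ∎

## 5 Ellipsoidal control sets

### 5.1 Contact function

**Theorem 1.** *Let RU1 hold. The following are equivalent.*

1. *The contact function is explicit.*
2. *For at least one generic $\mathbf p$, the function $h(\cdot,\mathbf p)$ is elementary near some point.*
3. *For some real $\mu$ and some integer $\nu\ge0$,*
$$\big(L-2\nu\mu\big)\big(L-(2\nu+1)\mu\big)\big(L-(2\nu+2)\mu\big)(\mathbf B\mathbf B^\top)=\mathbf 0. \tag{9}$$

*Proof.* Generic vectors are dense, so 1 implies 2. A conformal plant satisfies (9) with $\nu=1$ and $\mu=\lambda/2$. For other plants, 2 implies 3 by Lemmas 4 and 5, with $\mu=0$ in the polynomial case.

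Assume (9). If $\mu=0$, then $Q$ is a polynomial of degree at most two. Otherwise, the substitution $z=e^{\mu\tau}$ gives
$$y\,d\tau=\mu^{-1}z^{\nu-1}\sqrt{q_0+q_1z+q_2z^2}\,dz, \tag{10}$$
where the $q_j$ are quadratic forms in $\mathbf p$. Euler's substitutions and partial fractions give an explicit primitive in both cases. ∎

Thus, when (9) fails, almost every individual support vector already gives a non-elementary function of time.

**Corollary 1.** *If RU1 holds and $\operatorname{rank}[\mathbf B,\mathbf A\mathbf B]<n$, then the plant is of Type A. In particular, this is so for $n>2m$.*

*Proof.* Choose $\mathbf p\ne\mathbf 0$ with $\mathbf p\mathbf B=\mathbf p\mathbf A\mathbf B=\mathbf 0$. Then $Q=O(\tau^4)$. Under (9), $Q$ solves a linear equation of order three with constant coefficients, so $Q\equiv0$. This contradicts controllability. ∎

### 5.2 Boosting-time function

**Lemma 6.** *Let a meromorphic differential $\Omega$ on a rational curve have a multiple pole and a nonzero residue. If a point of the curve depends on $c$ so that $\Omega=dc$, then its coordinates are not all elementary in $c$.*

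*Proof.* Partial fractions give $c=v+\sum c_i\log u_i$. Here $v$ and the $u_i$ are nonconstant rational functions on the curve, the sum is nonempty, and the $c_i$ are $\mathbb Q$-independent.

Suppose that the coordinates are elementary, and apply Lemma 8 of the Appendix to $f_i=\log u_i$. If the resulting field $E$ contains one nonconstant rational function on the curve, then it contains all of them.

If $g\in E$, then all $\log u_i\in E$, so $v\in E$ and all $u_i\in E$. This gives $e^g\in E$, a contradiction. If $e^g\in E$, then all $u_i\in E$, so $v\in E$ and $(\sum c_in_i)g\in E$. Since $\sum c_in_i\ne0$, this is again a contradiction. ∎

**Theorem 2.** *Let RU1 hold. The plant is of Type C if and only if, for some real $\mu$,*
$$(L-2\mu)(L-3\mu)(\mathbf B\mathbf B^\top)=\mathbf 0. \tag{11}$$

*Proof.* Conditions (9) and (11) are invariant under $\mathbf A\mapsto-\mathbf A$. We make this replacement, so that (2) reads $\int_0^Fy\,d\tau=c$.

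Condition (11) implies (9) with $\nu=1$. If $\mu=0$, then $\mathbf W$ is affine in $\tau$ and always positive semidefinite, hence constant. For conformal plants, $F$ is plainly explicit. In the remaining case, $Q=ae^{2\mu\tau}+be^{3\mu\tau}$ with nonzero quadratic forms $a,b$ in $\mathbf p$, and
$$(a+be^{\mu F})^{3/2}=(a+b)^{3/2}+\tfrac32\mu bc. \tag{12}$$
This gives $F$ explicitly.

Conversely, let the plant be of Type C. Conformal plants satisfy (11), so assume that it is not conformal. Fix a generic $\mathbf p$ for which $F$ has an explicit germ in $c$.

By Lemmas 1, 4 and 5, there are two cases. Either $Q$ is a quadratic in $\tau$ with simple roots, or (10) holds and $q=q_0+q_1z+q_2z^2$ has two simple nonzero roots. In both cases, $y\,d\tau$ is a differential on a conic with a multiple pole at infinity. By Lemma 6, it has no residues. This excludes the polynomial case, where the residue at infinity is a nonzero multiple of the discriminant. It also excludes $\nu=0$, where there is a residue at $z=0$.

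So $z^{\nu-1}\sqrt q\,dz$ has a rational primitive $\Psi$ on the conic, with no finite poles. Taking it odd in $\sqrt q$, we have $\Psi=P(z)\sqrt q$ with $\deg P=\nu$. At the two branch points, $\Psi$ vanishes and $d\Psi$ has a double zero. Hence $q\mid P$ and $\nu\ge2$. Also $P(0)\ne0$, since otherwise $\Psi$ would vanish to order $\nu$ at zero, and $P$ would be a monomial.

If $\nu=2$, then $\Psi$ is a multiple of $q^{3/2}$, and differentiation gives $q_1=0$. The exponents of $\mathbf W$ are $4\mu$ and $6\mu$. So (11) holds with $2\mu$ in place of $\mu$.

Suppose that $\nu\ge3$. The polynomial $G=\Psi^2$ has degree $2\nu+2$, and $G'=2z^{\nu-1}Pq$. Its only finite critical values are $G(0)$ and $0$. Its transitive monodromy group is therefore generated by two permutations:

- a single $\nu$-cycle $\sigma_1$;
- a permutation $\sigma_2$ with two cycles of length 3 and $\nu-2$ cycles of length 2.

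Pass to a primitive action on at least two blocks, which may be single points. If $\sigma_1$ fixed all blocks, then $\sigma_2$ would permute them cyclically, and their number would divide both 2 and 3. So $\sigma_1$ moves some block. Each moved block lies in the support of $\sigma_1$, so fewer than half of the blocks move.

A solvable primitive group acts by affine maps on a finite vector space, and a nonidentity affine map moves at least half of the points. Hence the monodromy group is not solvable. However, $z=e^{\mu F}$ satisfies $G(z)=(\mu c+\mathrm{const})^2$, so a branch of $G^{-1}$ is explicit. This contradicts P3. ∎

## 6 Polytopic control sets

Call a polynomial $\chi(\lambda)$ *short* if it divides $\prod_{j=0}^4(\lambda-\lambda_0-j\mu)$ for some $\lambda_0,\mu\in\mathbb C$. Equivalently, it has a single root of multiplicity at most five, or its roots are simple and lie in a five-term arithmetic progression.

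**Lemma 7.** *Let $\deg\chi\ge2$, and let $\sigma$ be a holomorphic branch of a simple zero of the general solution of $\chi(D)\varphi=0$. Then $\sigma$ is explicit in the coefficients of $\varphi$ if and only if $\chi$ is short.*

*Proof.* If $\chi$ is short, then $e^{-\lambda_0\tau}\varphi$ is a polynomial of degree at most four in $\tau$ or in $e^{\mu\tau}$.

Conversely, let $\lambda_0$ be a vertex of the convex hull of the roots. Divide $\varphi$ by $e^{\lambda_0\tau}$, denote its constant term by $-c$, and fix the other coefficients generically. We obtain an explicit germ $\sigma(c)$ with $\psi(\sigma)=c$, where $\psi=\sum\psi_\gamma(\tau)e^{\gamma\tau}$.

Suppose that some exponent $\gamma$ is nonzero, and apply Lemma 8 to the germs $\gamma\sigma$. No nonempty partial sum of $\psi(\sigma)$ vanishes identically, since $\sigma$ is nonconstant.

If $g\in E$, then $\sigma\in E$, and $\psi(\sigma)=c$ is a nontrivial algebraic equation for $e^g$ over $E$. This is impossible. Hence $e^g\in E$, all $e^{\gamma\sigma}$ lie in $E$, and $\sigma\notin E$. The equation $\psi(\sigma)=c$ now forces each $\psi_\gamma$ to be constant. Also $(n_\gamma\gamma'-n_{\gamma'}\gamma)\sigma\in E$, so the exponents are commensurable.

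In all cases, then, $\psi=\sum_{i=1}^Na_iz^{e_i}$ with $z=\tau$ or $z=e^{\mu\tau}$. Here $0<e_1<\dots<e_N=d$ are integers with greatest common divisor 1. We must show that $d\le4$.

Let $d\ge2$. For generic $a_1$, the nonzero critical points of $\psi$ are simple. The critical value at such a point has gradient $(z^{e_i})_i$ in the coefficients, and this gradient determines $z$. So these critical values are generically distinct and nonzero.

The transitive monodromy group is therefore generated by transpositions and one cycle of length $e_1<d$. Some transposition joins this cycle to an outside point, and the two generate the symmetric group on $e_1+1$ points. Attaching the other points one at a time gives the full symmetric group on $d$ points. By P3, $d\le4$. ∎

Let $\chi_{\mathbf A}$ be the characteristic polynomial of $\mathbf A$. Let $m_{\mathbf u}$ be the monic polynomial of least degree with $m_{\mathbf u}(\mathbf A)\mathbf u=\mathbf 0$.

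**Theorem 3.** *Let RU2 hold. The contact function is explicit if and only if $\chi_{\mathbf A}$ is short. The plant is of Type C if and only if, in addition, $\lambda m_{\mathbf u}(\lambda)$ is short for every vertex $\mathbf u$ of $\mathcal U$.*

*Proof.* The switching times in (1) are zeros of the functions $\mathbf pe^{\tau\mathbf A}\mathbf e$. For each edge direction $\mathbf e$, controllability identifies these functions with all real solutions of $\chi_{\mathbf A}(D)\varphi=0$. Their real zeros are simple for almost every $\mathbf p$. On an open dense set of $(t,\mathbf p)$, the sequence of active vertices is locally constant. If $\chi_{\mathbf A}$ is short, the switching times are explicit, and so is (1).

For the converse, we may assume $n\ge2$. Take an edge $[\mathbf u,\mathbf u']$ and put $\mathbf e=\mathbf u-\mathbf u'$. Choose $\mathbf p_0$ exposing this edge, with $\mathbf p_0\mathbf A\mathbf e\ne0$. For small $\epsilon>0$ and $(t,\mathbf p)$ near $(2\epsilon,\mathbf p_0e^{-\epsilon\mathbf A})$, there is exactly one switching time $\sigma(\mathbf p)$.

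If (1) is explicit, then so is $\int_0^\sigma e^{\tau\mathbf A}\mathbf e\,d\tau$. Multiply it by a left eigenvector of $\mathbf A$, which cannot annihilate $\mathbf e$. We find that $\sigma$, or $e^{\lambda\sigma}$ with $\lambda\ne0$, is explicit. By Lemma 7, $\chi_{\mathbf A}$ is short.

Now fix a vertex $\mathbf u$. For $\mathbf p$ exposing it and small $c>0$, equation (2) says that $F$ is a simple zero of
$$t\mapsto\int_0^t\mathbf pe^{-\tau\mathbf A}\mathbf u\,d\tau-c. \tag{13}$$
The linear map from $(\mathbf p,c)$ to (13) is onto the real solutions of $D\,m_{\mathbf u}(-D)\varphi=0$. Lemma 7 gives the necessity of the second condition.

If both conditions hold, then on an open dense set $F$ is a zero of (13) for the last active vertex, with $c$ shifted by an explicit function of $\mathbf p$. Hence $F$ is explicit. ∎

## 7 Examples

### 7.1 Isotropic plants

**Corollary 2.** *Consider $\chi(d/dt)\mathbf x=\mathbf w$, where $\mathbf x\in\mathbb R^m$, $m\ge2$, $\|\mathbf w\|\le1$, and $\chi$ is real, monic and nonconstant. The plant is of Type C if $\deg\chi=1$. It is of Type B if*
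$$\chi(\lambda)=\lambda^2+\gamma\lambda+\frac{\nu(\nu+1)}{(2\nu+1)^2}\gamma^2,\qquad \gamma\in\mathbb R,\quad \nu=0,1,2,\dots$$
*Otherwise it is of Type A.*

*Proof.* First-order plants are conformal, and Corollary 1 covers $\deg\chi\ge3$. Let $\chi$ be quadratic, with roots $\lambda_1,\lambda_2$. The entries of $\mathbf W$ span the products of two solutions of $\chi(D)\varphi=0$. So the minimal polynomial of $L$ on $\mathbf B\mathbf B^\top$ is the cubic with roots $2\lambda_1$, $\lambda_1+\lambda_2$, $2\lambda_2$. Thus (11) fails, and (9) means $\{\lambda_1,\lambda_2\}=\{\nu\mu,(\nu+1)\mu\}$. ∎

The case $\nu=0$ is the isotropic rocket, with or without drag. The next member of the family is $\ddot{\mathbf x}+3\dot{\mathbf x}+2\mathbf x=\mathbf w$.

### 7.2 The rocket with a moving target

The benchmark of Buzikov and Mayer (2024a) has $\chi=\lambda^2+\lambda$ and a point target $\mathbf g(t)$ moving with constant velocity $\mathbf v$, $\|\mathbf v\|<1$. Since $\dot{\mathbf g}=\mathbf A\mathbf g+\mathbf B\mathbf v$, equation (2) is replaced by
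$$\int_1^{e^F}\big(\|\boldsymbol\eta\|-\boldsymbol\eta\mathbf v\big)\frac{dz}z=c,\qquad \boldsymbol\eta=\boldsymbol\eta_0+\boldsymbol\eta_1z,\qquad c=\mathbf p(\mathbf g(0)-\mathbf s_0).$$
Here $\boldsymbol\eta=\mathbf pe^{-\tau\mathbf A}\mathbf B$ and $z=e^\tau$. For generic $\mathbf p$, the vectors $\boldsymbol\eta_0,\boldsymbol\eta_1$ are linearly independent, so the differential lives on a conic. It has the residue $\|\boldsymbol\eta_0\|-\boldsymbol\eta_0\mathbf v>0$ at zero and a double pole at infinity. By Lemma 6, $F$ is not elementary in $c$. This proves that the benchmark is of Type B, as its authors state.

### 7.3 Plants of Type C

The plant $\dot s_1=-2s_1+w_1$, $\dot s_2=-3s_2+w_2$ with $w_1^2+w_2^2\le1$ is not conformal, but it satisfies (11). Formula (12) gives
$$F=\frac12\ln\frac{\left(\|\mathbf p\|^3-3p_2^2\,\mathbf p\mathbf s_0\right)^{2/3}-p_1^2}{p_2^2}.$$

For a controllable plant with one input $|w|\le1$, Theorem 3 tests $\chi_{\mathbf A}$ and $\lambda\chi_{\mathbf A}$. A chain of $n$ integrators is of Type C for $n\le4$, of Type B for $n=5$, and of Type A for $n\ge6$. Two undamped oscillators with distinct positive frequencies and a common input are of Type C at the frequency ratio $1:2$, of Type B at $1:3$, and of Type A otherwise.

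## 8 Conclusions

For time-invariant plants satisfying RU1 or RU2, with the target at the origin, the type can be read from the plant's data. Conditions (9) and (11) decide it for ellipsoids, and shortness decides it for polytopes. Within these classes, this identifies all plants on which the semi-analytical algorithm can use an explicit contact function. It also supplies Type C test problems.

The results do not exclude formulas in special functions, or explicit parameterizations of the reachable set by variables other than the support vector. Time-varying plants and general moving targets are not covered.

## Appendix. Auxiliary statement

The following is Liouville's descent through a tower of extensions, in a form provided by Ax's theorem.

**Lemma 8.** *Let $f_1,\dots,f_l$ be elementary germs in $c$, not all constant. There exist a field $E\supset\mathbb C(c)$, algebraically closed within the field of meromorphic germs, a germ $g$, and rational numbers $n_i$, not all zero, such that:*

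1. *exactly one of $g$ and $e^g$ belongs to $E$;*
2. *$f_i-n_ig$ and $e^{f_i-n_ig}$ belong to $E$ for every $i$.*

*Proof.* All algebraic closures are taken within the germs. Let $E_0$ be the closure of $\mathbb C(c)$. Choose a tower $E_0\subset\dots\subset E_N$ containing all $f_i$ and $e^{f_i}$, where $E_j$ is the closure of $E_{j-1}(g_j,e^{g_j})$ and exactly one of $g_j,e^{g_j}$ lies in $E_{j-1}$. Then $E_N$ has transcendence degree $N+1$ over $\mathbb C$.

The $g_j$ are $\mathbb Q$-independent modulo constants, since a relation with top index $j$ would put both $g_j$ and $e^{g_j}$ in $E_{j-1}$. By P2, every $f_i$ lies in $\mathbb C+\sum_j\mathbb Qg_j$. Let $j$ be the largest index occurring in these representations. Take $E=E_{j-1}$ and $g=g_j$, and let $n_i$ be the coefficient of $g_j$ in $f_i$. ∎
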